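# Pivot Searches for Bounded $LBL^T$ Factorizations: Tight Lower Bounds for Column-Scanning Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bounds for modified Cholesky algorithms based on the $LBL^T$ factorization of an $n\times n$ symmetric matrix assume that $L$ is bounded. The classical pivoting strategies that ensure this take $\Theta(n^3)$ comparisons in the worst case, whereas Aasen's $LTL^T$ factorization takes $O(n^2)$. We show that this gap cannot be closed by any strategy that, like the classical ones, examines the Schur complements only through their diagonals and column maxima.

In this model, and in exact arithmetic, bounding the elements of $L$ by $\gamma$, where $5/2\le\gamma\le n$, requires $\Omega(n(1+\log^*n-\log^*\gamma))$ column scans, even with randomization. A matching strategy shows that the order is exact. Finding exact rook pivots requires $\Omega(n^2)$ scans deterministically and $\Omega(n^{3/2})$ with randomization.

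## 1 Introduction

Newton-like methods replace an indefinite Hessian $A$ by a nearby positive definite matrix $A+E$. Moré and Sorensen [12] and Cheng and Higham [8] obtain $E$ from a factorization $PAP^T=LBL^T$, where $B$ has diagonal blocks of order 1 or 2. For this purpose the pivot search should meet two requirements.

**Requirement 1.** The elements of $L$ are bounded by a constant $\gamma$.

**Requirement 2.** Only $O(n)$ columns are searched, for a total of $O(n^2)$ comparisons.

Requirement 1 underlies the bounds on $\|E\|$ and on the condition number of $A+E$. Requirement 2 corresponds to the fourth objective in the catalog of Fang and O'Leary [9]. They observed that none of the standard strategies meets both. They therefore passed through Aasen's factorization [1], which bounds $L$ by 1 with fewer than $n$ column searches, at the price of a tridiagonal middle factor.

We ask whether this detour is necessary. A better strategy might choose its starting columns more carefully, remember earlier searches, use random choices, or accept approximate maxima. We allow all of these, in a class that we call *scan strategies*. Such a strategy sees the diagonal of each Schur complement. It may also *scan* a column, learning the magnitude and position of its largest off-diagonal element. Section 2 gives the precise definitions. We write $\log^*x$ for the number of times $\log_2$ must be applied to $x$ to reach a value at most 1.

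**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $5/2\le\gamma\le n$. Every deterministic or randomized scan strategy that always bounds the elements of $L$ by $\gamma$ makes, on some symmetric matrix of order $n$, an expected number of scans at least*
$$c\,n\,(1+\log^*n-\log^*\gamma).$$

Thus no scan strategy meets both requirements, however large the constant $\gamma$. The obstruction is much stronger for *exact* strategies, which insist on true rook pivots as the classical bounded strategies do.

**Theorem 2** *In the worst case, a deterministic exact scan strategy makes $\Omega(n^2)$ scans, and a randomized one makes $\Omega(n^{3/2})$ in expectation.*

The superlinear bounds count scans made while the Schur complement still has order $\Omega(n)$, so each costs $\Omega(n)$ comparisons. Table 1 summarizes the results. The lower bounds, in boldface, are the contribution of this paper. Algorithm 1 is included to verify that Theorem 1 is sharp.

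Table 1: Worst-case number of scans.

| Strategy | Bound on $L$ | Scans |
|---|---|---|
| Aasen ($LTL^T$) | 1 | $O(n)$ |
| BK | none | $O(n)$ |
| BP, BBK, FBP | 2.781 | $\Theta(n^2)$ |
| **Any exact, deterministic** | | $\mathbf{\Omega(n^2)}$ |
| **Any exact, randomized** | | $\mathbf{\Omega(n^{3/2})}$ |
| **Any scan strategy** | constant | $\mathbf{\Omega(n\log^*n)}$ |
| Algorithm 1 | 2.5 | $O(n\log^*n)$ |

Section 2 defines scan strategies and reviews earlier work. Sections 3 and 4 prove Theorems 1 and 2. Section 5 gives the matching strategy, and Section 6 has concluding remarks. Auxiliary symbols are local to each section.

## 2 Pivoting Strategies

### 2.1 The Model

We keep the original row and column labels and fill eliminated rows and columns with zeros. Initially $S_0:=A$. Step $t$ chooses a set $I$ of one or two indices with $B_t:=S_t(I,I)$ nonsingular, and computes
$$L_t:=S_t(:,I)B_t^{-1},\qquad S_{t+1}:=S_t-L_tB_tL_t^T. \tag{1}$$
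A *trivial* step removes an index whose column is zero.

A *scan* returns the largest off-diagonal magnitude in a column of the current $S_t$ and, if it is nonzero, all rows in which it occurs. A *scan strategy* chooses its scans and pivots as an arbitrary function of the earlier answers, the diagonals of $S_0,\dots,S_t$, and random bits. Its guarantee must hold for every matrix and every outcome of the bits.

A strategy is *exact* if, whenever $S_t$ has zero diagonal, each nontrivial step uses an off-diagonal element of largest magnitude in both of its columns.

### 2.2 Earlier Work

The Bunch-Parlett (BP) [7], Bunch-Kaufman (BK) [6], bounded Bunch-Kaufman (BBK) and fast Bunch-Parlett (FBP) [4] strategies are scan strategies, and all but BK are exact. Ashcraft, Grimes and Lewis [4] showed that BBK and FBP can take $\Theta(n^3)$ comparisons. That result concerns these particular search rules.

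Randomized complete pivoting [10] maintains a random projection of $S_t$ and so lies outside the model. With $O(n^2\log n)$ extra operations it bounds $L$ by $O(\sqrt n)$ with high probability.

Finding one rook pivot is a local search problem, and we borrow hidden-path and adversary arguments from that subject [2, 11]. The difficulty here is that successive searches are linked by the low-rank updates (1), so information can be reused.

### 2.3 Doubled Matrices

Our hard matrices have the form
$$A=\begin{bmatrix}0&C\\ C&0\end{bmatrix}, \tag{2}$$
with $C$ symmetric, padded with zeros to order $n$. A nontrivial pivot is then a $2\times2$ block built on a nonzero element $C(u,v)$. Its multipliers are the elements of columns $u$ and $v$ of $C$ divided by $C(u,v)$.

If $u=v$, the next Schur complement again has the form (2), with $C$ replaced by its own Schur complement. A scan of $A$ finds the maximum of a column of $C$, diagonal element included, while the diagonal of $A$ reveals nothing. We may therefore work with $C$ alone.

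## 3 A Lower Bound for Bounded Multipliers

Fix $K:=\lceil2\gamma\rceil$. We first build a small matrix whose pivots are expensive to find by following column maxima. We then hide many copies of it among random labels.

### 3.1 Gadgets

Consider vectors $x_v\in\mathbb Z^N$ indexed by a finite set $V$, signs $\sigma_1,\dots,\sigma_N$, and *pivots* $p_1,\dots,p_N\in V$ such that the last nonzero coordinate of $x_{p_s}$ is the $s$th. Define
$$C_t(u,v):=\sum_{s>t}\sigma_sx_u(s)x_v(s),\qquad m_t(v):=\max_u|C_t(u,v)|.$$
Then $C_{t+1}$ is the Schur complement of $C_t$ for the pivot $(p_{t+1},p_{t+1})$.

Coordinate $s$ is *alive* at time $t$ if $s>t$. We say that $v$ *points to* $u$ if $|C_t(u,v)|=m_t(v)>0$. An element is *blocked* if $K|C_t(u,v)|\le\max\{m_t(u),m_t(v)\}$.

These data form a *gadget* of length $N$ if two conditions hold.

- **(G1)** Only $z:=p_N$ has a nonzero last coordinate.
- **(G2)** For $t<N$, every element of $C_t$ other than $(p_{t+1},p_{t+1})$ is blocked.

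The *size* of the gadget is $R:=\max\{K,|V|,\max_v\|x_v\|_1\}$. A zero column stays zero under elimination, so $m_t(p_s)\ge1$ for $t<s$.

A *guided search* starts at time 0 knowing only $z$. It may scan any known index, and the indices to which it currently points then become known. It may advance from time $t$ to $t+1$ once $p_{t+1}$ is known, and it must reach time $N$. The gadget has *cost at least* $\kappa$ if every guided search scans at least $\kappa$ distinct indices.

### 3.2 The Recursive Construction

**Lemma 1** *Given a gadget of length $N$, size $R$ and cost at least $\kappa\le|V|$, there are an integer $T\ge2$ and a gadget $V'$ with length $N'=T(N+3)+1$, cost at least $T(\kappa+N)\le|V'|$, and size $R'\le\exp\exp O(R\log R)$.*

The new gadget contains $T$ copies of the old one and a long chain of decoys. The first $T$ coordinates nearly cancel the elements joining the decoys to the copies, so the search must first walk the whole chain. Afterwards the decoys point only to uninformative indices, which we call gates. The cancellation uses the familiar approximation of an identity matrix by nearly orthogonal sign vectors; see, for example, [3].

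**Proof** Let
$$\epsilon:=\frac1{100KR^2},\qquad D:=\epsilon^{-2N-18},\qquad T:=D^6 .$$

*Coordinates.* They are ordered as follows.

1. A *prefix* $e_1,\dots,e_T$, with positive signs.
2. For $b=1,\dots,T$, a *block* $e_{b,1},\dots,e_{b,N},e_b^+,e_b^-$, with signs $\sigma_1,\dots,\sigma_N,+,-$.
3. A last coordinate $e_\infty$, with positive sign.

Let $d_b:=e_b^++e_b^-$, whose signed inner product with itself is zero. Let $\rho_b:=\epsilon^{2T+2+(b-1)(2N+6)}$.

*Body indices.* For $v\in V$, the *copy index* $(b,v)$ has the vector $\rho_bx_v$ in block $b$. For $b>1$, we add $\epsilon^6\rho_{b-1}d_{b-1}$ to the vector of $(b,p_1)$. Each block also has two *gates*,
$$g_b^+:=\rho_b(\epsilon e_{b,N}+\epsilon^2e_b^+),\qquad g_b^-:=\rho_b(\epsilon^3e_b^++\epsilon^4e_b^-).$$
Copy indices and gates together form the *body*.

*Chain indices.* Let $Q:=T+TN+1$ and $f_0:=0$. Let $f_1,\dots,f_Q$ list the vectors $e_1,\dots,e_T$, then the vectors $e_{b,s}+\epsilon^{-6}d_b$ in lexicographic order, and finally $e_\infty$.

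Set $\alpha_q:=\epsilon^{2q}$ for $q\le T$, set $\alpha_q:=\rho_b\epsilon^{10+2s}$ if $q$ corresponds to $(b,s)$, and set $\alpha_Q:=\epsilon^2\alpha_{Q-1}$. Thus $\alpha_{q+1}\le\epsilon^2\alpha_q$. The chain consists of
$$y_q:=\alpha_q(f_{q-1}+\epsilon f_q),\qquad q=1,\dots,Q.$$
Its Gram matrix is tridiagonal. For $q\ge2$, the element $(y_q,y_{q-1})$ has magnitude $h_q:=\epsilon\alpha_q\alpha_{q-1}$, the diagonal element is at most $2\epsilon h_q$ in magnitude, and $h_{q+1}\le\epsilon^4h_q$.

Call an index *masked* in block $b$ if its vector contains a term $\mu d_b$ with $\mu>0$. The masked indices are $(b+1,p_1)$ and the chain indices that meet block $b$. For each of them,
$$\mu\le2\epsilon^6\rho_b,\quad\text{and the part on }e_{b,1},\dots,e_{b,N}\text{ has 1-norm at most }\mu\epsilon^6. \tag{3}$$

Let $\beta(q,u)$ be the signed inner product of $y_q$ with a body index $u$, as defined so far. It vanishes unless $y_q$ is masked in the block $b$ to which $u$ belongs. In that case (3) gives
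$$|\beta(q,u)|\le\mu\rho_b,\qquad |\beta(q,(b,v))|\le\mu\epsilon^6\rho_bR\le\epsilon|\beta(q,g_b^+)|. \tag{4}$$
Moreover $\mu\le2\epsilon^{-6}\alpha_q$ and $\rho_b\le\epsilon^{-10-2N}\alpha_{q-1}$. At most $6R$ body indices contribute for a given $q$, so
$$\sum_u|\beta(q,u)|\le Dh_q. \tag{5}$$

*Cancellation.* Choose $\xi_u\in\{\pm1\}^T$ for each body index so that
$$\Big|\sum_{s>t}\xi_u(s)\xi_{u'}(s)\Big|\le\frac{\epsilon T}{D}\qquad(u\ne u',\ 0\le t<T). \tag{6}$$
For random signs, Hoeffding's inequality shows that each of these at most $D^{20}$ conditions fails with probability at most $2e^{-D^3}$. Hence a choice exists.

For $s\le T$ let $w_s:=\epsilon\alpha_s$ and
$$k_q(s):=\frac1T\sum_u\beta(q,u)\xi_u(s),$$
so that $|k_q(s)|\le\epsilon^4h_q$ by (5). We add $\epsilon w_s\xi_u(s)$ to prefix coordinate $s$ of each body index $u$. We add $-k_q(s)/(\epsilon w_s)$ to prefix coordinate $s$ of each $y_q$ with $q>T$.

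The pivots are $y_1,\dots,y_T$, then $(b,p_1),\dots,(b,p_N),g_b^+,g_b^-$ for each $b$, and finally $y_Q$. Condition (G1) is clear. Write $C_t'$ and $m_t'$ for the new matrices and maxima. We verify (G2) and determine the pointers. The last step, $t=N'-1$, needs no checking.

*Times $t<T$.* The columns $y_1,\dots,y_t$ vanish. For $q>t+1$ and $u$ in the body,
$$\Big|C'_t(y_q,u)-\frac tT\,\beta(q,u)\Big|\le2\epsilon h_q. \tag{7}$$
For $q\le T$ this is a direct calculation. For $q>T$ it follows from (5) and (6), the original prefix component of $y_{T+1}$ contributing a further $\epsilon h_{T+1}$.

The added components change an element $(y_q,y_{q'})$, with $q\le q'$, only if $q'>T$. The change is at most
$$4\epsilon^3h_{q'}+2\epsilon^6h_{q'}h_{T+1}/w_T^2\le\epsilon h_{q'}.$$
So for $q>t+1$, column $y_q$ has an element of magnitude between $(1-\epsilon)h_q$ and $(1+\epsilon)h_q$ in row $y_{q-1}$. Its elements in the other chain rows are at most $3\epsilon h_q$.

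Let $w:=w_{t+1}$, and note that $h_{t+2}\le\epsilon w^2$ and $\rho_1\le\epsilon w$. Column $y_{t+1}$ has diagonal element $w^2$, and its other elements are at most $2\epsilon w^2$. A body column has magnitude $\epsilon w^2$ in row $y_{t+1}$, and at most $3R^2\epsilon^2w^2$ elsewhere.

These estimates prove (G2) for $t<T$. They also show that $y_{t+1}$ and all body indices point only to $y_{t+1}$. For $q>t+1$, (4) and (7) give
$$|C'_t(y_q,(b,v))|\le\epsilon|C_t'(y_q,g_b^+)|+3\epsilon h_q<m_t'(y_q).$$
Hence nothing points to a copy index. At $t=0$, (7) shows in addition that $y_q$ points only to $y_{q-1}$ for every $q\ge2$.

*Times $T\le t<N'-1$.* The prefix no longer contributes. Consider a block $b$ with $e_b^-$ alive.

An index masked in this block has an element of magnitude at least $\mu\epsilon^4\rho_b$ in the row of one of its gates. By (3), block $b$ contributes at most $3R\mu\epsilon^6\rho_b$ to its elements in rows that are not gates. A chain index meets at most two blocks, and the contribution of $e_\infty$ to the diagonal element of $y_Q$ is smaller still. Therefore chain indices point only to gates, and their elements in other rows are blocked.

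The same conclusion holds for $(b+1,p_1)$, whose own block contributes at most $R^2\epsilon^{16}\rho_b^2$.

In units of $\rho_b^2$, the nonzero elements in the gate columns have the following magnitudes.

| Element | Magnitude |
|---|---|
| $(g_b^+,(b,z))$ | between $\epsilon$ and $\epsilon R$ while $e_{b,N}$ is alive |
| $(g_b^+,g_b^+)$ | at most $2\epsilon^2$ while $e_{b,N}$ is alive; $\epsilon^4$ as the pivot |
| $(g_b^+,g_b^-)$ | $\epsilon^5$ while $e_b^+$ is alive |
| $(g_b^-,g_b^-)$ | at most $\epsilon^6$ while $e_b^+$ is alive; $\epsilon^8$ as the pivot |
| $(g_b^+,\text{masked})$ | at most $3\epsilon^8$ |
| $(g_b^-,\text{masked})$ | at most $2\epsilon^9$ |

Suppose that $\tau$ pivots of copy $b$ have been eliminated. The elements within this copy are those of $\rho_b^2C_\tau$. The only possible exception is the diagonal element of $(b,p_1)$ while $e_{b-1}^-$ is alive, and then a much larger gate element blocks it. Elements between different copies vanish. In particular, $m'_t((b,v))\ge\rho_b^2m_\tau(v)$.

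Condition (G2) now follows from the table, the bound $m_\tau(z)\ge1$ for $\tau<N$, and (G2) for the old gadget. We also obtain two facts about pointers. The only index of copy $b$ that is pointed to from outside the copy is $(b,z)$. Every pointer between distinct indices of the copy is a pointer of the old gadget at time $\tau$.

*Cost and size.* At time 0 a guided search must scan $y_Q,\dots,y_2$, which is at least $TN$ indices. Its scans in each copy form a guided search of the old gadget. The cost is therefore at least $T\kappa+TN$.

All components are at most 1 in magnitude and have a common denominator $\epsilon^{-O(TN)}$. Clearing it gives integer vectors and the stated size. ■

Start with the gadget consisting of the single vector $(1)$, and apply Lemma 1 $\ell$ times. Then $N_\ell\ge2^\ell$ and
$$\frac{\kappa_{\ell+1}}{N_{\ell+1}}\ge\Big(\frac{\kappa_\ell}{N_\ell}+1\Big)\frac{N_\ell}{N_\ell+4}.$$
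The product of the factors $N_\ell/(N_\ell+4)$ is at least $e^{-8}$. Hence
$$\kappa_\ell\ge e^{-8}\ell N_\ell,\qquad \log^*R_\ell\le\log^*\gamma+O(\ell+1). \tag{8}$$

### 3.3 Hiding the Gadgets

**Proof of Theorem 1** On $A=I$, at least $n-2$ scans are needed. Otherwise there are two unscanned indices $i,j$ with $i$ eliminated before $j$. Inserting a large element in positions $(i,j)$ and $(j,i)$ would change no earlier answer and would violate the bound on $L$.

We may therefore assume that $\log^*n-\log^*\gamma$ is large. Choose a prime $p=\Theta(\sqrt n)$ with $3p^2\le n/2$. Take the last gadget in our sequence with $7R^2\le p$. By (8),
$$\kappa/N=\Omega(\log^*n-\log^*\gamma).$$
Let $\epsilon:=1/(100KR^2)$ and $M:=\lfloor p^2/(2N)\rfloor$.

*The random matrix.* The indices are the points of the plane $\mathbb F_p^2$, a pool of $p^2$ further indices, and sentinels $s_1,\dots,s_M$. Fix $M$ distinct lines in the plane.

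For each *round* $j=1,\dots,M$, choose a uniformly random injection $\phi_j$ on $V$. It sends the pivots to unused pool indices and the other indices to the $j$th line. The *members* of round $j$ are the indices in $\phi_j(V)$. An index is *waiting* in round $j$ if it is a point of the plane, a later sentinel, or a pool index not used in rounds $1,\dots,j$.

Round $j$ has its own copy of the $N$ signed coordinates, followed by a positive coordinate $e_*$. On these coordinates:

- the member $\phi_j(v)$ receives $x_v$;
- the sentinel $s_j$ receives $\epsilon e_N+\epsilon^2e_*$;
- each waiting index receives, in addition, $\epsilon^3e_*$.

All these components are multiplied by $\epsilon^{4j}$. Let $C$ be the signed Gram matrix, and form $A$ by (2).

*The pivots are forced.* Consider time $\tau\le N$ of round $j$, in units of $\epsilon^{8j}$. The element joining $s_j$ to a waiting index is $\epsilon^5$. For $\tau<N$, the element joining $s_j$ to $\phi_j(z)$ has magnitude between $\epsilon$ and $\epsilon R$. The diagonal element of $s_j$ is at most $2\epsilon^2$ in magnitude, and equals $\epsilon^4$ at $\tau=N$.

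Every other element equals its gadget value, which is zero unless both indices are members, plus a perturbation of at most $2\epsilon^6$. The perturbation vanishes unless both indices are waiting.

By (G2) and $K\ge2\gamma$, every nontrivial pivot other than the intended one has a multiplier exceeding $\gamma$. So round $j$ eliminates $\phi_j(p_1),\dots,\phi_j(p_N),s_j$, in that order.

*What scans reveal.* A waiting index that is not a member, or whose gadget column is zero, returns $\epsilon^5$ and the row $s_j$. The sentinel $s_j$ reveals at most $\phi_j(z)$.

For any other uneliminated member $\phi_j(v)$, integrality shows that the returned rows are images of indices to which $v$ points. By (G2), the diagonal is returned only for the current pivot. The perturbation between two distinct points of the $j$th line is a fixed number, because no other line contains both. Hence the answer is determined by $j$, $\tau$, $v$ and those images. In particular, nothing is revealed about later rounds.

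*Counting.* Condition on the random bits and on $\phi_1,\dots,\phi_{j-1}$, and declare $\phi_j(z)$ known. When a known $\phi_j(v)$ is scanned, declare $\phi_j(u)$ known for every $u$ to which $v$ points. A *hit* occurs when the strategy scans or pivots on a member that is not known.

Follow round $j$ until $\kappa$ scans or $N$ pivots have been made. At most $2R$ indices are named. Until the first hit, the unknown part of $\phi_j$ is uniform among the injections that avoid the known and named indices. So a hit has probability at most
$$\frac{2R^2}{p-3R}\le\frac12 .$$
Without a hit, the scans of members follow the rules of a guided search, so the round takes at least $\kappa$ scans.

The expected total is at least $M\kappa/2=\Omega(n\kappa/N)$. Some realization of $A$ attains this expectation. ■

## 4 A Lower Bound for Exact Rook Pivots

For an exact strategy, a bounded number of steps suffices to replace one long path of nearly equal elements by an unrelated one. Call a nonzero element of $C$ a *rook element* if it has largest magnitude in its row and column.

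**Proof of Theorem 2** Let $P:=\lfloor n/22\rfloor$ and $M:=\lfloor P/2\rfloor$. Start with a pool $\mathcal P_1$ of $P$ indices, one of which is called $b$.

For $j=1,\dots,M$, let $P_j:=P-j+1$ and choose a bijection $x_j:\mathcal P_j\to\{1,\dots,P_j\}$ with $x_j(b)=1$. Let $p_j$ be the index with the largest value, and let $\mathcal P_{j+1}:=\mathcal P_j\setminus\{p_j\}$.

Take $\epsilon$ sufficiently small in terms of $P$, and let $\delta:=\epsilon^8$. Constants in estimates involving $\epsilon$ may depend on $P$. Define
$$F_j(i,k):=1+\delta\Big(x_j(i)+x_j(k)-\tfrac12(x_j(i)-x_j(k))^2\Big),\qquad F_{M+1}:=0 .$$
The matrix $F_j$ has rank at most 3. The column with value $x<P_j$ has its unique maximum in the row with value $x+1$, and $(p_j,p_j)$ is the only rook element. The Schur complement $G_j$ for this pivot has rank at most 2 and elements $O(\delta)$.

Decomposing $G_j$ and $\delta F_{j+1}$ separately, we obtain
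$$G_j-\delta F_{j+1}=2\epsilon^4\sum_{k=1}^5\sigma_ku_ku_k^T,\qquad \sigma_k=\pm1,\quad u_k=O(\epsilon^2), \tag{9}$$
where each $u_k(i)$ is a fixed function of $x_j(i)$ or of $x_{j+1}(i)$.

Round $j$ has 20 *control* indices $c$, four for each $k$. Their data $(\sigma_c,u_c)$ are $(\sigma_k,u_k)$, $(\sigma_k,-u_k)$, $(-\sigma_k,0)$ and $(-\sigma_k,0)$.

Let $a$ be 2 at $b$, 1 on the rest of $\mathcal P_{j+1}$, and zero elsewhere. Let $r$ equal $F_j(:,p_j)$ on $\mathcal P_j$, $\sigma_c\epsilon$ on these controls, and zero elsewhere. Starting from $C^{(M+1)}:=0$, define
$$C^{(j)}:=\frac{rr^T}{r(p_j)}+\sum_c\sigma_c\epsilon^2\big(e_c+\epsilon(a+u_c)\big)\big(e_c+\epsilon(a+u_c)\big)^T+\delta\,C^{(j+1)} .$$
By (9) and induction, the pool block of $C^{(j)}$ is exactly $F_j$. Eliminating $p_j$ removes the first term, and eliminating a control then removes its own term. We use $C:=C^{(1)}$, which has order at most $11P$.

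In $C^{(j)}$, a control of round $j$ has elements $\sigma_c(\epsilon+\epsilon^3a(i)+O(\epsilon^5))$ in the pool rows, and $O(\epsilon^2)$ elsewhere. Its unique maximum is in row $b$, and the value does not depend on the bijections. Its column is unchanged during all earlier rounds. Hence $(p_j,p_j)$ is the only rook element of $C^{(j)}$.

After $p_j$ is eliminated, each remaining control of the round has diagonal element $\pm\epsilon^2$ and elements of order $\epsilon^3$ in all pool rows. All other elements are $O(\epsilon^4)$, and later controls still have their maxima in row $b$. The rook elements are therefore the diagonal elements of the remaining controls. Once these are eliminated, in any order, the matrix is $\delta C^{(j+1)}$.

Now reveal $x_1,\dots,x_{j-1}$ to the strategy. Before $p_{j-1}$ is eliminated, no answer depends on $x_j$. Between that step and the elimination of $p_j$, a scan reveals at most the value $x_j(i)$ of one index and the index with the next value. The strategy must then name $p_j$.

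Against a deterministic strategy, assign values on demand, always using the smallest available. Each scan uses at most two values. So $p_j$ remains undetermined until $(P_j-2)/2$ scans have been made.

Against a randomized strategy, choose $x_j$ uniformly, let $k:=\lfloor\sqrt{P_j}/2\rfloor$, and count the naming of $p_j$ as a query. To succeed within $k$ queries, some query of an index of unknown value must land among the top $k+1$ values. This has probability at most $k(k+1)/(P_j-2k-1)$, which is at most $1/2$ for large $n$.

Summing over the $M$ rounds gives both bounds. ■

Both orders are attained. BP makes $O(n^2)$ scans. Following Aldous [2], one can instead scan about $\sqrt n$ random columns and start BBK from the one with the largest maximum. This takes $O(\sqrt n)$ expected scans per step.

## 5 A Matching Strategy

To show that Theorem 1 is sharp, we retain parts of old search paths, as nearest-neighbor chain methods do in clustering [13]. Let $\theta:=\gamma/2\ge5/4$ and $\Gamma:=25\theta$. Let $m_t(j)$ be the largest magnitude in column $j$ of $S_t$, diagonal included.

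### 5.1 The Algorithm

A *climb* from $j_0$ repeatedly takes $j_{k+1}$ to be a row in which column $j_k$ attains its maximum. It stops when $m_t(j_{k+1})\le\theta m_t(j_k)$. A zero starting column gives a trivial step.

Let $j:=j_k$ and $i:=j_{k+1}$. If either diagonal element is at least $1/\gamma$ times its column maximum in magnitude, we use it as a $1\times1$ pivot. Otherwise we use the $2\times2$ pivot, whose multipliers, by Cramer's rule, are at most
$$\frac{\theta+1/2}{1-1/(4\theta)}\le\gamma .$$
In either case (1) gives
$$m_{t+1}(v)\le(1+2\gamma)m_t(v)\le\Gamma m_t(v)\quad\text{for all }v. \tag{10}$$

For each multiple $a\ge 0$ of 17 with $a+17\le k$, the climb creates a *record*
$$(j,i,h,H):=(j_a,\ j_{a+1},\ m_t(j_a),\ m_t(j_{a+1})).$$
A stack of records is *graded* if each $h$ is at least $\Gamma$ times the $H$ of the record below it. The records of one climb are graded, since $\theta^{16}\ge\Gamma$.

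Let $\Gamma_0$ be the largest power of two not exceeding $\Gamma$. Let $T_0:=1$ and $T_\ell:=\Gamma_0^{T_{\ell-1}}$, and let $r$ be least with $T_r>n$. Then $r=O(1+\log^*n-\log^*\gamma)$.

**Algorithm 1** Step $t$, with stacks $1,\dots,r$ initially empty.

1. For each $\ell$, remove the top record of stack $\ell$ as long as $\max\{m_t(i),m_t(j)\}<\Gamma^{-6T_{\ell-1}}h$. Such a record *expires*.
2. Among the columns named in the remaining top records, climb from the one with largest $m_t$. If the stacks are empty, use any remaining column. Eliminate the pivot, and call the new records stack 0.
3. For $\ell=1,\dots,r$ in order, if $T_{\ell-1}$ divides $t+1$, discard the top $7T_{\ell-1}$ records of stack $\ell$ (all, if there are fewer) and move stack $\ell-1$ onto it.

The stacks remain graded. Indeed, let $U:=T_{\ell-1}$. The records arriving at stack $\ell$ were created during the last $U$ steps, during which that stack only shrank. If its top record has $h=h^*$, each of these climbs began at a column maximum of at least $\Gamma^{-6U}h^*$. After the discard, the top record has $H\le\Gamma^{-7U}h^*$.

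### 5.2 The Number of Scans

We use Rotfel'd's inequality [5, Chapter IV]: if $f\ge0$ is concave on $[0,\infty)$ and $f(0)=0$, then $\sum_if(\sigma_i(X))$ is subadditive in $X$, where $\sigma_i$ denotes singular values. The determinant estimate below is in the spirit of Wilkinson [14].

**Lemma 2** *Let $U:=T_{\ell-1}$. Consider $T\le T_\ell$ consecutive steps starting at a multiple of $T_\ell$, where $U$ divides $T$. At most $1584\,T$ records expire from stack $\ell$ during these steps.*

**Proof** Stack $\ell$ starts empty. Classify its expired records by pairs $(a,b)$ of multiples of $U$, where $a$ is the arrival time and the record expires during $[b-U,b)$.

Each class is contiguous in the stack. It is either the last class removed in its period, or it exhausts its arrival batch. Hence there are at most $2T/U$ classes. Cut each class into *groups* of $36U$ consecutive records and a shorter remainder. It suffices to show that there are at most $42T/U$ groups.

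Take any $Q\le100T/U$ groups. Restrict all matrices to the indices of the pivots in these steps and of the middle $6U$ records of each chosen group. There are at most $1202\,T\le\Gamma^{4U}$ such indices.

*Each group yields $U$ singular values.* Fix a group, and number its middle records $x=1,\dots,6U$ from below. Let
$$Z:=S_a-S_b,\qquad\eta:=\Gamma^{-6U},\qquad\lambda:=\eta h_1,\qquad\Lambda:=\Gamma^{13U}H_{6U}.$$
We claim that $Z$ has at least $U$ singular values in $[\lambda,\Lambda]$.

The creation times $\tau_x\in[a-U,a)$ are nondecreasing. So $x-\tau_x$ rises by at most 1 at a time, and by at least $5U$ overall. Keep $5U$ records at which it reaches a new maximum, and on these define
$$W(y,x):=S_{\tau_x}(i_y,j_x)/h_x .$$
The diagonal of $W$ is $\pm1$, and all its elements are at most 1 in magnitude. By (10) and gradedness, an element $d$ places above the diagonal is at most $\Gamma^{\tau_x-\tau_y-(x-y)}\le\Gamma^{-d}$. After a diagonal similarity with powers of 5, the off-diagonal part has norm at most $1/2$. Therefore $\sigma_{\min}(W)>5^{-5U}$.

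Let $t_x$ be the expiry time of record $x$. The vector $Ze_{j_x}$ differs from $(S_{\tau_x}-S_{t_x})e_{j_x}$ by a combination of columns of the $L_s$ with $s\in[a-U,a)\cup[b-U,b)$. Thus $W$ equals $[Z(i_y,j_x)/h_x]$ plus a matrix of rank at most $4U$, up to an elementwise error $\eta$.

Split $Z$ spectrally. The eigenvalues of magnitude below $\lambda$ contribute at most $\eta h_x$ to $Z(i_y,j_x)$. By (10), those of magnitude above $\Lambda$ contribute at most
$$\frac{\|Ze_{i_y}\|_2\|Ze_{j_x}\|_2}{\Lambda}\le\frac{4\Gamma^{6U}H_yh_x}{\Lambda}\le\eta h_x .$$
The total error has norm at most $15U\eta<\sigma_{\min}(W)$. So the remaining part of $Z$ has rank at least $5U-4U$, as claimed.

*Counting the groups.* Let $Z_s:=S_s-S_{s+1}$. For an interval $I$ of steps and $\nu>0$, define
$$\varrho(X,\nu):=\sum_i\frac{\sigma_i(X)}{\sigma_i(X)+\nu},\qquad \Delta_I(\nu):=\sum_{s\in I}\varrho(Z_s,\nu)-\varrho\Big(\sum_{s\in I}Z_s,\nu\Big).$$
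By Rotfel'd's inequality, $\Delta_I\ge0$. It also shows that the sum of $\Delta_I$ over disjoint intervals is at most the value $\Delta$ for all $T$ steps.

Let $L$ collect the $L_s$ of the nontrivial steps, and let $B$ be block diagonal with the $B_s$. Since $L$ contains a unit triangular submatrix, $\det L^TL\ge1$. The nonzero singular values of $LBL^T$ have product $|\det B|\det L^TL$, and likewise for each single step. Hence
$$\int_0^\infty\Delta(\nu)\frac{d\nu}\nu=\sum_s\ln\det L_s^TL_s-\ln\det L^TL\le12\,TU\ln\Gamma, \tag{11}$$
by Hadamard's inequality.

Give each group the rectangle $[a,b)\times[\lambda/2,\,2\Lambda\Gamma^U)$. Because $15U$ records lie on either side of the middle ones, its second factor lies between the smallest and largest $h$ of the group. Groups with overlapping time intervals are simultaneously on a graded stack, so the rectangles are disjoint.

For $2\Lambda\le\nu<2\Lambda\Gamma^U$, the claim gives
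$$\frac U3\le\varrho(Z,\lambda/2)-\varrho(Z,\nu)\le\sum_{a\le s<b}\big[\varrho(Z_s,\lambda/2)-\varrho(Z_s,2\Lambda\Gamma^U)\big]+\Delta_{[a,b)}(\nu).$$
Average with respect to $d\nu/\nu$ and sum over the groups. By disjointness, the bracketed terms total at most $\sum_s\operatorname{rank}Z_s\le2T$. By (11), the last terms total at most $12T$.

Thus $Q\le42T/U$. Since this holds for every choice of at most $100T/U$ groups, there are at most $42T/U$ groups in all. ■

**Theorem 3** *For $5/2\le\gamma\le n$, Algorithm 1 bounds the elements of $L$ by $\gamma$ and makes $O(n(1+\log^*n-\log^*\gamma))$ scans.*

**Proof** For the analysis, continue with trivial steps on the zero matrix, so that all remaining records expire. At most $7n$ records are discarded from each stack. Since $T_{\ell-1}\le n$, Lemma 2 shows that $O(n)$ expire from each. Hence $O(rn)$ records are created. The algorithm makes $O(1)$ scans per record and $O(r)$ further scans per step. ■

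## 6 Concluding Remarks

1. For every constant $\gamma\ge5/2$, the worst-case search cost of the best scan strategy is $\Theta(n^2\log^*n)$ comparisons. Within this class, the $LTL^T$ approach of [9] achieves an order of cost that no $LBL^T$ pivoting rule with bounded $L$ can match.

2. The cubic worst case of BBK and FBP comes from their exact stopping test. No deterministic choice of columns to scan removes it. Once the test is relaxed and old paths are reused, only the factor $\log^*n$ remains. It disappears if $\gamma$ may grow like any fixed iterated logarithm of $n$.

3. By Section 2.3, both lower bounds also hold for unsymmetric Gaussian elimination with row and column scans. Theorem 1 then concerns bounding both unit triangular factors, and Theorem 2 concerns rook pivoting.

4. The results are asymptotic and assume exact arithmetic. The hard matrices have elements of very different magnitudes, and we draw no conclusion about running times at practical sizes.

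5. The lower bounds do not cover strategies that use the nonmaximal off-diagonal elements or maintain projections of the Schur complement. Whether such a strategy can guarantee constant multipliers with $O(n^2)$ extra operations is not settled here.
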